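# The Number of Scenarios that Certify an Isolated Minimizer of a Robust DTC Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust problems in $\mathbb R^n$ whose objective is the worst case of differences $g-h$ of Lipschitz tangentially convex (DTC) functions. We ask how many scenarios are needed to prove that a point is an isolated local minimizer. We assume that the contingent cone is convex, that the differences of the tangential subdifferentials lie in the unit ball, and that the active scenarios give first-order growth with modulus $\varepsilon$.

Suppose that the tangential subdifferentials of $h$ have dimension at most $r$, where $n\ge3$, $1\le r\le n$ and $\varepsilon$ is below an absolute constant. We show that the logarithm of the worst-case number of scenarios equals $\ln\binom{n+k}{k}$, $k=\lceil r/\varepsilon^2\rceil$, up to absolute constant factors. In particular, one uncertain absolute value can require $n^{c/\varepsilon^2}$ scenarios for large $n$, even without constraints. If these subdifferentials are polytopes with at most $p\ge3$ vertices and $\varepsilon\in(0,1)$ is fixed, the degree of growth in $n$ is $\ln p/\ln\frac1{1-\varepsilon^2}+O_\varepsilon(\ln\ln p)$.

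## 1 Introduction

A decision taken under uncertain data is often judged by its worst outcome over a very large set of scenarios. Optimality conditions are useful in this setting largely because they involve only a few of these scenarios. We study how few are possible for the problem

$$
\min\ \psi(x):=\max_{v\in V}\ \big(g(x,v)-h(x,v)\big)\quad\text{s.t.}\quad x\in S,\tag{RP}
$$

where $V$ is compact, $S\subseteq\mathbb R^n$ is closed, and $g,h$ are tangentially convex in $x$.

Mashkoorzadeh and Movahedian [11, Theorems 7–9] give necessary optimality conditions for (RP). By Carathéodory's theorem, these involve at most $n+1$ scenarios of the objective. For unconstrained problems in which $g$ and $h$ are maximized separately, they also give a condition that characterizes isolated local minimizers [11, Theorem 11]. It is natural to ask whether the conditions for (RP) can be strengthened to such a characterization with a comparable number of scenarios. We show that they cannot, and we determine the order of the logarithm of the number required.

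Our hypotheses are $(H_1)$–$(H_3)$ of Section 2: a normalization, convexity of the contingent cone, and first-order growth with modulus $\varepsilon$. Under them we do the following.

1. We bound the number of scenarios by a polynomial in $n$ when $\varepsilon$ and either the dimension or the number of vertices of $\partial_T^xh$ are fixed (Theorem 1).
2. For $\dim\partial_T^xh\le r$, we construct unconstrained piecewise linear problems showing that the worst-case number is
$$\binom{n+k}{k}^{\Theta(1)},\qquad k=\lceil r/\varepsilon^2\rceil,$$
uniformly for $n\ge3$, $1\le r\le n$ and $\varepsilon$ below an absolute constant (Theorem 2).
3. For polytopes with at most $p\ge 3$ vertices and each $\varepsilon\in(0,1)$, we find the degree of the polynomial up to an additive error $O_\varepsilon(\ln\ln p)$ (Theorem 3).

Linear bounds on the number of relevant scenarios are classical for convex problems [6]. When $h$ is differentiable and $S=\mathbb R^n$, Steinitz's theorem [15] shows that $2n$ scenarios suffice. Quantitative and dimension-free relatives of that theorem appear in [1, 3, 8]. For an uncertain nonsmooth $h$, we know of no earlier bound other than the volume bound $(1+2/\varepsilon)^n$. In fixed dimension, the case $r=1$ is related to the minimal distance problem for points and lines [7, 14], whose results we do not use.

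The upper bound combines three known ideas: the update of the modified perceptron algorithm [4], reweighting by powers of a linear form (see [2]), and rounding a fractional cover by an $\varepsilon$-net [5]. Trees with orthogonal increments are the usual hard instances for the perceptron algorithm. Our lower bounds use trees with geometrically growing increments, compressed into a space whose dimension is far smaller than the number of leaves. The main work is to obtain growth in every direction of that space.

Section 2 fixes the setting. Section 3 proves the upper bound, and Section 4 gives two constructions. Section 5 derives the two-sided estimates.

## 2 Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball and $P_L$ for the orthogonal projection onto a subspace $L$. The convex hull and the convex conic hull of $Z$ are $\operatorname{co}Z$ and $\operatorname{cone}Z$, with $\operatorname{cone}\emptyset=\{0\}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

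A function $f$ is *tangentially convex* at $\bar x$ if $f'(\bar x;\cdot)$ exists and is finite and convex. This derivative is then the support function of a compact convex set, the *tangential subdifferential* $\partial_Tf(\bar x)$. A point $\bar x\in S$ is an *isolated local minimizer* of $f$ on $S$ if, for some $\delta>0$, we have $f(x)\ge f(\bar x)+\delta\|x-\bar x\|$ for all $x\in S$ near $\bar x$.

Fix $\bar x\in S$ and $\varepsilon\in(0,1)$. Let $T$ be the contingent cone of $S$ at $\bar x$, let $V(\bar x)$ be the set of scenarios that attain $\psi(\bar x)$, and put
$$F_v(d):=g'_x(\bar x,v;d)-h'_x(\bar x,v;d).$$
We make the following assumptions.

- $(H_1)$ For $v\in V(\bar x)$, the functions $g(\cdot,v)$ and $h(\cdot,v)$ are Lipschitz near $\bar x$ and tangentially convex at $\bar x$, and $\partial_T^xg(\bar x,v)-\partial_T^xh(\bar x,v)\subseteq\mathbb B$.
- $(H_2)$ The cone $T$ is convex.
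- $(H_3)$ For each $d\in T$ there is $v\in V(\bar x)$ with $F_v(d)\ge\varepsilon\|d\|$.

For uniformly Lipschitz data, the inclusion in $(H_1)$ is obtained by scaling.

If $S$ is given by finitely many Lipschitz tangentially convex inequalities, then $(H_2)$ follows from the generalized Abadie constraint qualification (GACQ) of [11]. Indeed, $T$ then equals the linearized cone.

Assumption $(H_3)$ holds at an isolated local minimizer with $\delta=\varepsilon$ whenever $\psi$ is locally Lipschitz and $\psi'(\bar x;\cdot)=\max_{v\in V(\bar x)}F_v$. This includes all problems with finite $V$ and locally Lipschitz data.

**Definition 1.** A nonempty finite set $W\subseteq V(\bar x)$ is a *certificate* if $\bar x$ is an isolated local minimizer on $S$ of $\psi_W:=\max_{v\in W}(g-h)(\cdot,v)$.

Since $\psi\ge\psi_W$, with equality at $\bar x$, a certificate proves isolated minimality for (RP). Conversely, a sufficient condition for isolated minimality that uses only the active scenarios in $W$ also applies to $\psi_W$. It can therefore hold only if $W$ is a certificate.

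**Definition 2.** Consider the least size of a certificate, and take its supremum over problems in $\mathbb R^n$ that satisfy $(H_1)$–$(H_3)$. We denote this supremum by

- $N_{\dim}(n,r,\varepsilon)$ if every set $\partial_T^xh(\bar x,v)$, $v\in V(\bar x)$, is required to have dimension at most $r$;
- $N_{\rm ver}(n,p,\varepsilon)$ if every such set is required to be a polytope with at most $p$ vertices.

The following standard observation turns the question into a covering problem.

**Lemma 1.** *Under $(H_1)$, a nonempty finite set $W\subseteq V(\bar x)$ is a certificate if and only if $\max_{v\in W}F_v(d)>0$ for all $d\in T\setminus\{0\}$.*

*Proof.* If $t_i\downarrow0$ and $d_i\to d$, the Lipschitz property gives
$$\frac{\psi_W(\bar x+t_id_i)-\psi_W(\bar x)}{t_i}\to\max_{v\in W}F_v(d).$$
Both implications follow from the definition of $T$ and the compactness of the unit sphere. ∎

Finally, we recall four known facts.

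- **(F1)** The unit sphere of $\mathbb R^b$ has a $\delta$-net with at most $(1+2/\delta)^b$ points. If $(c_l)$ is a $\frac12$-net, then $\|y\|\le2\max_l\langle c_l,y\rangle$ for all $y\in\mathbb R^b$ [16, Chapter 4].
- **(F2)** Given $M\ge n$ vectors $a_i\in\mathbb R^n$, there are at most $(eM/n)^n$ sets of the form $\{i\mid\langle a_i,y\rangle>0\}$ [12, Section 10.2].
- **(F3)** Let a family of subsets of a finite probability space have VC dimension at most $d$, where $d\ge1$, and let each member have measure at least $\beta>0$. Then some set of at most $Cd\beta^{-1}\ln(2/\beta)$ points meets every member [12, Theorem 10.2.4].
- **(F4)** Let $Q\subseteq\mathbb R^d$ be bounded, let $G$ be an $n\times d$ standard Gaussian matrix, and let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Then, by [10] or [16, Theorem 9.1.1],
$$\mathbb E\sup_{u\in Q}\big|\|Gu\|-\sqrt n\|u\|\big|\le C\,\mathbb E\sup_{u\in Q}|\langle\xi,u\rangle|.$$

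## 3 Certificates under a Constraint Qualification

For $a=(a_1,\dots,a_p)\in\mathbb B^p$, define the open cone
$$U(a):=\{y\in\mathbb R^n\mid\langle a_l,y\rangle>0,\ l=1,\dots,p\}.$$
We first extract a small subcover from a family of such cones.

**Proposition 1.** *Let $T\ne\{0\}$ be a closed convex cone and let $\mathcal A\subseteq\mathbb B^p$. Suppose that for each unit vector $x\in T$ some $a\in\mathcal A$ satisfies $\min_l\langle a_l,x\rangle\ge\varepsilon$. Let $j$ be a positive integer with $2p(1-\varepsilon^2)^j<1$, and put $M:=\binom{n+j-1}{j}$. Then $T\setminus\{0\}$ is covered by at most*
$$Cn\ln(2p)\,M\ln(2M)\tag{1}$$
*of the cones $U(a)$, $a\in\mathcal A$.*

*Proof.* After decreasing $\varepsilon$ slightly, we may assume by compactness that $\mathcal A$ is finite. Let $\mu$ be a finitely supported probability measure on the unit vectors of $T$, and set
$$\Phi(x):=\int\langle x,y\rangle_+^{2j}\,d\mu(y).$$
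The mean of $\Phi$ over the unit sphere of $\mathbb R^n$ is
$$\frac12\prod_{i=0}^{j-1}\frac{1+2i}{n+2i}\ \ge\ \frac12\prod_{i=0}^{j-1}\frac{1+i}{n+i}=\frac1{2M}.$$
Let $x$ maximize $\Phi$ on this sphere. Then $\nabla\Phi(x)=2j\Phi(x)x$. The gradient is a nonnegative combination of points of $T$, so $x\in T$.

Choose $a\in\mathcal A$ with $\min_l\langle a_l,x\rangle\ge\varepsilon$. Then $\|x-\varepsilon a_l\|^2\le1-\varepsilon^2$ for each $l$, and hence
$$\int_{\{\langle a_l,y\rangle\le0\}}\langle x,y\rangle_+^{2j}\,d\mu(y)\le\Phi(x-\varepsilon a_l)\le(1-\varepsilon^2)^j\Phi(x)\le\frac{\Phi(x)}{2p}.$$
Summing over $l$ and using $\langle x,y\rangle\le1$, we obtain $\mu(U(a))\ge\Phi(x)/2\ge1/(4M)$.

There are only finitely many sets $R_y:=\{a\in\mathcal A\mid y\in U(a)\}$, $y\in T\setminus\{0\}$. By the minimax theorem, some probability measure on $\mathcal A$ gives each of them measure at least $1/(4M)$. If these sets shatter $d\ge n$ elements of $\mathcal A$, then (F2) gives $2^d\le(epd/n)^n$. Their VC dimension is therefore at most $Cn\ln(2p)$, and (F3) completes the proof. ∎

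The next theorem applies this estimate to (RP).

**Theorem 1.** *Let $\varepsilon\in(0,1)$.*

*(i) The number $N_{\rm ver}(n,p,\varepsilon)$ is at most (1), with $j$ and $M$ as in Proposition 1.*

*(ii) If $1\le r\le n$ and $k=\lceil r/\varepsilon^2\rceil$, then both $N_{\dim}(n,r,\varepsilon)$ and $N_{\rm ver}(n,2^r,\varepsilon)$ are at most $\binom{n+k}{k}^C$.*

*Proof.* The case $T=\{0\}$ is trivial. For a unit vector $x\in T$, choose $v$ by $(H_3)$ and choose $\xi\in\partial_T^xg(\bar x,v)$ with $\langle\xi,x\rangle=g'_x(\bar x,v;x)$. The set $A:=\xi-\partial_T^xh(\bar x,v)$ lies in $\mathbb B$ and satisfies
$$\min_{a\in A}\langle a,x\rangle\ge\varepsilon,\qquad F_v(y)\ge\min_{a\in A}\langle a,y\rangle\quad\text{for all }y.$$
For (i), list the vertices of $A$ as a $p$-tuple, with repetitions if necessary, and apply Proposition 1 and Lemma 1.

Now suppose that $\dim A\le r$. Let $L$ be the projection of $\operatorname{span}A$ onto $x^\perp$, so that $\dim L\le r+1$. By (F1), with $p=5^{r+1}$ there are $c_1,\dots,c_p\in L\cap\mathbb B$ such that $\|P_Ly\|\le2\max_l\langle c_l,y\rangle$ for all $y$. Put $a_l:=(\varepsilon x-2c_l)/3\in\mathbb B$. Then $\langle a_l,x\rangle=\varepsilon/3$. Every $y\in U(a_1,\dots,a_p)$ satisfies $\varepsilon\langle x,y\rangle>\|P_Ly\|$, and therefore
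$$F_v(y)\ge\varepsilon\langle x,y\rangle-\|P_Ly\|>0.$$
Thus Proposition 1 applies with $\varepsilon/3$ in place of $\varepsilon$.

In both cases of (ii) we have $\ln(2p)\le Cn$, and we may take $j\le Ck$. Since
$$M\le\prod_{i=1}^n\Big(1+\frac{Ck}i\Big)\le\binom{n+k}{k}^C\qquad\text{and}\qquad n+1\le\binom{n+k}k,$$
assertion (ii) follows. ∎

We close this section with two examples concerning the hypotheses. The first shows that polynomial bounds are lost without $(H_2)$.

**Example 1.** Let $\Omega\subseteq\{\pm m^{-1/2}\}^m$ be a maximal set whose distinct elements have inner products at most $\frac12$. By maximality and Hoeffding's inequality,
$$|\Omega|\ge e^{m/8}.\tag{2}$$
Let $S\subseteq\mathbb R^{m+1}$ be the union of the rays through $(1,\zeta)$, $\zeta\in\Omega$. Take $V=\Omega$, $h=0$ and $g(x,\zeta)=\langle(-1,2\zeta),x\rangle/\sqrt5$. Then $(H_1)$ and $(H_3)$ hold at $0$ with $\varepsilon=1/\sqrt{10}$. Each scenario is positive on only one ray, so the only certificate is $\Omega$.

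The second example shows that for infinite $V$, isolated minimality alone cannot replace $(H_3)$.

**Example 2.** Let $\phi\ge0$ be a nonzero smooth function supported in $[1,2]$, with $|\phi'|\le1$. Take $S=\mathbb R$, $V=[0,1]$, $h=0$, $g(x,0)=0$ and $g(x,v)=v\phi(|x|/v)$ for $v>0$. Then $\psi(x)=|x|\max_{s\in[1,2]}\phi(s)/s$ for $|x|\le1$, so $0$ is an isolated local minimizer. Every $g(\cdot,v)$ vanishes near $0$, so there is no certificate.

These data satisfy assumptions $(A_1)$–$(A_4)$ of [11]. Hence the formula for $\psi'$ in [11, Theorem 1] requires a further hypothesis, such as finiteness of $V$ or a uniformity condition of the kind used in [13]. We do not use that theorem.

## 4 Lower Bounds for a Robust DTC Programming Problem

All problems constructed from now on have $S=\mathbb R^n$, $\bar x=0$, finite $V$, and convex piecewise linear $g$ and $h$. In particular, they satisfy $(A_1)$–$(A_4)$ of [11]. They arise from the following lemma.

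**Lemma 2.** *Let $Y$ be a finite indexed family of nonzero vectors in $\mathbb R^n$, and let $E\ge1$. Suppose that for every unit vector $x$ there is a nonempty finite set $A_x\subse\mathbb B$ such that*

- *$\min_{a\in A_x}\langle a,x\rangle>\varepsilon$;*
- *$\min_{a\in A_x}\langle a,y\rangle>0$ for at most $E$ members $y$ of $Y$.*

*Then there is a problem satisfying $(H_1)$–$(H_3)$ in which every $\partial_T^xh(0,v)$ has the form $-\operatorname{co}A_x$ and every certificate has at least $|Y|/E$ elements.*

*Proof.* By compactness, there is a finite set $V$ of unit vectors such that $\max_{v\in V}\min_{a\in A_v}\langle a,x\rangle>\varepsilon$ on the unit sphere. Take $g=0$ and $h(x,v)=\max_{a\in A_v}\langle-a,x\rangle$, and apply Lemma 1 to the directions in $Y$. ∎

We obtain the sets $A_x$ by separation. If $K$ is a closed convex cone and $\operatorname{dist}(x,K)>\varepsilon$, then

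$$\text{some unit vector }a\text{ satisfies }\ \langle a,x\rangle>\varepsilon\ \text{ and }\ \langle a,\cdot\rangle\le0\text{ on }K.\tag{3}$$

For the rest of this section fix $r\ge1$, and put
$$N:=\min\{N_{\dim}(n,r,\varepsilon),\,N_{\rm ver}(n,2^r,\varepsilon)\}.$$

**Definition 3.** Let $x$ be a unit vector. A subfamily $Z\subseteq Y$ is *close* (to $x$) if $\operatorname{dist}(x,\operatorname{cone}Z)\le\varepsilon$. The vector $x$ is *trapped* if it has the following property. Suppose that $Y=Y_1\cup\dots\cup Y_p$, that $L$ is a subspace, and that
$$p\le2,\qquad\text{or}\qquad p\le2^r\ \text{ and }\ \dim L\le r.$$
Then $\|P_L(x-u)\|\le\varepsilon$ for some $l$ and some $u\in\operatorname{cone}Y_l$.

**Lemma 3.** *(i) Suppose that for every trapped $x$ there is $y\in Y$ such that $Y\setminus\{y\}$ is not close. Then $N\ge|Y|$.*

*(ii) If $x$ is trapped and $Y=Z_1\cup\dots\cup Z_q$, then for some $i$ both $Z_1\cup\dots\cup Z_i$ and $Z_i\cup\dots\cup Z_q$ are close.*

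*Proof.* (i) If $x$ is trapped, apply (3) to $\operatorname{cone}(Y\setminus\{y\})$ and let $A_x$ consist of the resulting vector.

Otherwise, take a cover and a subspace $L$ that violate Definition 3. Apply (3) inside $L$ to $P_Lx$ and to each of the finitely generated cones $P_L(\operatorname{cone}Y_l)$. The resulting set $A_x$ has at most $2^r$ elements, and its convex hull has dimension at most $r$. Moreover, $\min_{a\in A_x}\langle a,\cdot\rangle\le0$ on $Y$. Now use Lemma 2 with $E=1$.

(ii) The family $Y$ is close and the empty family is not. Take the least $i$ for which $Z_1\cup\dots\cup Z_i$ is close. Then apply Definition 3, with $L=\mathbb R^n$, to the cover by $Z_1\cup\dots\cup Z_{i-1}$ and $Z_i\cup\dots\cup Z_q$. ∎

### 4.1 Problems in High Dimension

In the main construction, each additional level of a tree multiplies the number of necessary scenarios by at least $e^{m/8}$. It multiplies the dimension only by an absolute constant.

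**Proposition 2.** *There is an absolute constant $C_1\ge2$ with the following property. Let $\varepsilon\le10^{-4}$, and let $\ell,m$ be positive integers such that $m\le10^{-8}r/\varepsilon^2$ and $n\ge C_1^\ell m$. Then $N\ge e^{\ell m/8}$.*

*Proof.* **Step 1: the construction.** Let $\Omega\subseteq\mathbb R^m$ be as in Example 1. Call the words $\alpha\in\Omega^s$, $0\le s\le\ell$, *nodes*, and those of length $\ell$ *leaves*. For a leaf $\omega$, write $\omega|s$ for its prefix of length $s$, and put $\omega_{\ell+1}:=0$. Set
$$\eta:=10^{-4}4^{-\ell},\qquad\theta:=10^{-3}.$$

Take mutually orthogonal subspaces $E_0,\dots,E_\ell$ of dimension $d=\lceil C\ell m\eta^{-2}\rceil$. They fit into $\mathbb R^n$ if $C_1$ is large enough. For $\alpha\in\Omega^s$, choose linear isometries $W_\alpha:\mathbb R\times\mathbb R^m\to E_s$ such that
$$\|W_\alpha^{\top}W_\beta\|\le\eta\qquad\text{for distinct }\alpha,\beta\in\Omega^s.$$

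Independent uniformly distributed isometries have this property with positive probability. Indeed, for fixed unit vectors $\xi,\xi'$, the event $|\langle W_\alpha\xi,W_\beta\xi'\rangle|>\eta/2$ has probability at most $2e^{-d\eta^2/8}$. It suffices to exclude these events for $\xi,\xi'$ in a $\frac14$-net with at most $9^{m+1}$ points, and for at most $(\ell+1)4^{\ell m}$ pairs of nodes.

Let $Y$ consist of the vectors
$$y_\omega:=\sum_{s=0}^{\ell}2^s\,W_{\omega|s}(1,\omega_{s+1}),\qquad\omega\in\Omega^\ell,$$
and put $w_\alpha:=W_\alpha(1,0)$. By (2), it is enough to verify the hypothesis of Lemma 3(i).

For nonnegative weights $\nu=(\nu_\omega)$, let $u(\nu):=\sum_\omega\nu_\omega y_\omega$. Let $\nu(\alpha)$ be the total weight of the leaves that extend $\alpha$. The total weight of all leaves is $|\nu|=\langle u(\nu),w_\emptyset\rangle$. For $\alpha\in\Omega^s$ we have
$$W_\alpha^\top u(\nu)=2^s\sum_{\omega|s=\alpha}\nu_\omega(1,\omega_{s+1})+e,\qquad\|e\|\le2^{s+1}\eta\,\big(|\nu|-\nu(\alpha)\big).\tag{4}$$

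Fix a trapped vector $x$. Call $\nu$ *admissible* if $\|x-u(\nu)\|\le\varepsilon$; in that case $|\nu|\le2$. The vectors $w_{\omega|0},\dots,w_{\omega|\ell}$ are orthonormal. Hence (4) gives, for every admissible $\nu$ and every leaf $\omega$,
$$\Big(\sum_{s=0}^\ell\big(\langle x,w_{\omega|s}\rangle-2^s\nu(\omega|s)\big)^2\Big)^{1/2}\le\varepsilon+2^{\ell+3}\eta\le\theta.\tag{5}$$

**Step 2: some node satisfies $\langle x,w_\alpha\rangle\ge\frac12$.** Order the leaves lexicographically. Lemma 3(ii) gives a leaf $\omega$ and admissible weights $\nu$ and $\nu'$, supported on the leaves $\le\omega$ and $\ge\omega$, respectively. A node with $\nu(\alpha)\nu'(\alpha)>0$ must be a prefix of $\omega$.

Put $t_s:=\langle x,w_{\omega|s}\rangle$ and $R:=(\sum_st_s^2)^{1/2}$. By (5) and the Cauchy–Schwarz inequality,
$$0.99\le\langle u(\nu),u(\nu')\rangle\le\sum_{s=0}^\ell2\cdot4^s\big(\nu(\omega|s)\nu'(\omega|s)+4\eta\big)\le2(R+\theta)^2+0.002.$$
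Thus $R\ge0.7$.

Next group the leaves by the length of their longest common prefix with $\omega$, and apply Lemma 3(ii) again. We obtain an index $i$ and admissible weights $\lambda,\lambda'$ such that
$$\lambda(\omega|s)=0\quad(s>i),\qquad\lambda'(\omega|s)=|\lambda'|\quad(s\le i).$$
Use (5) with $\lambda$ for the indices $s>i$, and with $\lambda'$ for the indices $s\le i$. This gives
$$R\le\tfrac2{\sqrt3}\,2^i|\lambda'|+2\theta\le\tfrac2{\sqrt3}(t_i+\theta)+2\theta,$$
and so $t_i\ge\frac12$.

**Step 3: the inequality passes to a child.** Let $\alpha\in\Omega^s$ with $s<\ell$. Write $W_\alpha^\top x=(t,z)$, and suppose that $t\ge\frac12$.

By (5), the family of leaves that do not extend $\alpha$ is not close. Since $x$ is trapped, there is an admissible $\nu^0$ supported on the extensions of $\alpha$. For these weights the error $e$ in (4) vanishes. Consequently,
$$\big|t-2^s|\nu^0|\big|\le\varepsilon,\qquad\langle x,w_\emptyset\rangle\le|\nu^0|+\varepsilon\le2^{-s}t+2\varepsilon.\tag{6}$$

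Put $b:=\max\{1,r-2\}\ge r/3$. Split $\{1,\dots,m\}$ into $D=\lceil m/b\rceil$ blocks of size at most $b$. Our hypotheses give $\varepsilon^2D\le4\cdot10^{-8}$, so $4\varepsilon\sqrt D\le\theta$.

Fix a block $I$, and partition the leaves according to the restriction of $\omega_{s+1}$ to $I$. Let $L$ be spanned by $w_\emptyset$ and $W_\alpha(\mathbb R\times\mathbb R^I)$. There are at most $2^b$ classes and $\dim L\le b+2$, so Definition 3 applies. It gives weights $\nu$, supported on one class, with $\|P_L(x-u(\nu))\|\le\varepsilon$.

Let $\kappa:=|\nu|-\nu(\alpha)$. By (4) and (6),
$$|\nu|\le2^{-s}t+3\varepsilon,\qquad\nu(\alpha)\ge2^{-s}t-\varepsilon-2\eta\kappa.$$
Hence $\kappa\le5\varepsilon$, and the error in (4) has norm at most $\varepsilon$. It follows that $2^s\nu(\alpha)\ge t-2\varepsilon$. On the chosen class, the restriction of $\omega_{s+1}$ to $I$ is a fixed vector of norm $\sqrt{|I|/m}$. Therefore
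$$\|z_I\|\ge(t-2\varepsilon)\sqrt{|I|/m}-2\varepsilon\ge t\sqrt{|I|/m}-4\varepsilon.$$
This holds for every block, so $\|z\|\ge t-4\varepsilon\sqrt D\ge t-\theta$.

Now put $\pi_\zeta:=\nu^0(\alpha\zeta)/|\nu^0|$ for $\zeta\in\Omega$. From (4) and (6),
$$\Big\|\sum_\zeta\pi_\zeta\zeta\Big\|\ge\frac{t-2\theta}{t+\theta}\ge0.99.$$
Distinct elements of $\Omega$ have inner products at most $\frac12$, so the square of this norm is at most $\frac12+\frac12\max_\zeta\pi_\zeta$. Thus $\pi_\zeta\ge0.9$ for some $\zeta$. For this $\zeta$, (5) and (6) yield
$$\langle x,w_{\alpha\zeta}\rangle\ge2^{s+1}\nu^0(\alpha\zeta)-\theta\ge1.8(t-\theta)-\theta\ge\tfrac12.$$

By Steps 2 and 3, some leaf $\omega$ satisfies $\langle x,w_\omega\rangle\ge\frac12$. By (5), the family $Y\setminus\{y_\omega\}$ is not close, as required. ∎

### 4.2 Problems in Low Dimension

When $r/\varepsilon^2$ is much larger than $n$, one level with a finer alphabet is enough.

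**Proposition 3.** *There is an absolute constant $C_2$ with the following property. If $n\ge3$, $1\le r\le n$, $\varepsilon\le10^{-4}$ and $k:=\lceil r/\varepsilon^2\rceil\ge C_2n$, then $\ln N\ge cn\ln(k/n)$.*

*Proof.* Put
$$b:=\max\{2,\lfloor r/3\rfloor\},\qquad D:=\lfloor(n-1)/b\rfloor,\qquad\rho:=6(n/k)^{1/6}.$$
Then $r/4\le b\le n-1$, $bD\ge n/3$ and $\varepsilon^2D\le8n/k$. In particular,
$$\rho^3>68\,\varepsilon\sqrt D.\tag{7}$$
By taking $C_2$ large, we may assume that $\rho$ is smaller than any given absolute constant.

Let $\Omega_0$ be a maximal $2\rho$-separated subset of the unit sphere of $\mathbb R^b$, and let $q:=|\Omega_0|$. Projecting onto a hyperplane and comparing volumes gives $q\ge(2\rho)^{-(b-1)}$.

Choose a maximal subset of $\Omega_0^D$ whose distinct elements differ in at least $D/2$ blocks. It has at least $q^D/(2^Dq^{D/2})$ elements. Dividing it by $\sqrt D$, we obtain a $\sqrt2\rho$-separated set $\Omega_1$ of unit vectors with
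$$\ln|\Omega_1|\ge\tfrac D2\ln(q/4)\ge cn\ln(k/n).$$
Let $Y:=\{(1,\omega)\mid\omega\in\Omega_1\}\subseteq\mathbb R^{1+bD}\subseteq\mathbb R^n$.

We need a splitting property of $\Omega_0$. If $\zeta\in\mathbb R^b$ and $\gamma:=1-\|\zeta\|>0$, then $\Omega_0$ splits into classes whose convex hulls have distance at least $\gamma\rho/\pi$ from $\zeta$.

- If $b\ge3$, then $5^b\le2^r$ classes suffice, by (F1) applied to the vectors of $\Omega_0-\zeta$. In this case $b+1\le r$.
- If $b=2$, two classes suffice. The lines joining $\zeta$ to the $q\le\pi/\rho$ points of $\Omega_0$ leave an angular gap of at least $\pi/q$. The line bisecting this gap has distance at least $\gamma\sin(\pi/(2q))\ge\gamma/q$ from every point of $\Omega_0$. We split along this line.

Let $x$ be trapped. Since $Y$ is close, the first $1+bD$ coordinates of $x$ have the form $(t,tz)$ with $t\ge\frac12$. We shall use the elementary implication
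$$\|(t,tz')-\tau(1,\omega')\|\le\varepsilon,\quad\|\omega'\|\le1\quad\Longrightarrow\quad\|z'-\omega'\|\le4\varepsilon.\tag{8}$$

Consider a block $I$ with $\sqrt D\|z_I\|<1$. Partition $Y$ by the splitting property with $\zeta=\sqrt Dz_I$, and let $L$ correspond to the first coordinate and the block $I$. Definition 3 and (8) give
$$(1-\sqrt D\|z_I\|)\,\rho/\pi\le4\varepsilon\sqrt D.$$
This inequality is trivial for the other blocks. Hence $\|z\|\ge1-4\pi\varepsilon\sqrt D/\rho$.

By (8) and (7), every close subfamily of $Y$ contains a point $(1,\omega)$ with
$$\langle\omega,z/\|z\|\rangle\ge\|z\|-4\varepsilon\ge1-17\varepsilon\sqrt D/\rho>1-\rho^2/4.$$
Such an $\omega$ lies at distance less than $\rho/\sqrt2$ from $z/\|z\|$, so it is unique. Removing it leaves a family that is not close, and Lemma 3(i) applies. ∎

## 5 The Number of Scenarios

We now compare the upper and lower bounds, first uniformly in the parameters and then more precisely for polytopes with many vertices.

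### 5.1 Subdifferentials of Given Dimension

The following theorem is our main result.

**Theorem 2.** *There are absolute constants $\varepsilon_0,c,C>0$ such that, for $n\ge3$, $1\le r\le n$, $0<\varepsilon\le\varepsilon_0$ and $k=\lceil r/\varepsilon^2\rceil$,*
$$\binom{n+k}{k}^{c}\le N_{\dim}(n,r,\varepsilon)\le\binom{n+k}{k}^{C}.$$
*The same inequalities hold for $N_{\rm ver}(n,2^r,\varepsilon)$. The lower bounds hold already for unconstrained piecewise linear problems with finite $V$.*

*Proof.* The upper bounds are Theorem 1(ii). For the lower bounds, choose $\varepsilon_0\le10^{-4}$ with $\varepsilon_0^{-2}\ge C_1C_2$. We use
$$\ln\binom{n+k}k\le\min\Big\{n\ln\frac{e(n+k)}n,\ \ k\ln\frac{e(n+k)}k\Big\}.\tag{9}$$
If $k\ge C_2n$, then Proposition 3 and (9) give the result.

Suppose that $k<C_2n$. Then $n>C_1$. Put $m_0:=\lfloor10^{-8}r/\varepsilon^2\rfloor$, so that $ck\le m_0\le k$.

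- If $n\ge C_1m_0$, apply Proposition 2 with $m=m_0$ and $\ell=\lfloor\log_{C_1}(n/m_0)\rfloor$. This gives $\ln N\ge ck\ln(2+n/k)$.
- If $n<C_1m_0$, apply it with $\ell=1$ and $m=\lfloor n/C_1\rfloor$. This gives $\ln N\ge cn$.

In both cases (9) completes the proof. ∎

### 5.2 Subdifferentials with Many Vertices

For fixed $p$ and $\varepsilon$, Theorem 1(i) gives a polynomial bound in $n$. The next theorem shows that the leading term of its degree, as $p\to\infty$, is exact for every $\varepsilon\in(0,1)$.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon>0$ such that, for all $p\ge3$ and $\tau:=\ln p\big/\ln\frac1{1-\varepsilon^2}$,*
$$\tau-C_\varepsilon\ln\ln p\le\liminf_{n\to\infty}\frac{\ln N_{\rm ver}(n,p,\varepsilon)}{\ln n}\le\limsup_{n\to\infty}\frac{\ln N_{\rm ver}(n,p,\varepsilon)}{\ln n}\le\tau+C_\varepsilon.$$

*Proof.* In Theorem 1(i) take $j=\lfloor\ln(2p)/\ln\frac1{1-\varepsilon^2}\rfloor+1$. Since $M\le n^j$, the upper limit is at most $j+1\le\tau+C_\varepsilon$.

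For the lower bound we may assume that $p$ is large in terms of $\varepsilon$. Put
$$\eta:=\frac1{\ln p},\qquad\gamma:=\sqrt{1-\varepsilon^2}-4\eta>0,\qquad q:=\lfloor\eta^2(p-1)\rfloor\ge2.$$

**Step 1: the tree and its embedding.** Consider the complete $q$-ary tree of depth $\ell$, and a Euclidean space with an orthonormal basis $(e_\alpha)$ indexed by its nodes. Let $|\alpha|$ be the depth of $\alpha$, and define
$$z_\alpha:=\sum_{\beta}\sigma_{|\beta|}e_\beta,$$
where $\beta$ runs over the path from the root to $\alpha$. Here $\sigma_0=1$, and the numbers $\sigma_s>0$ are chosen so that $\|z_\alpha\|=\gamma^{-|\alpha|}$.

Let $Q:=\operatorname{co}\{\pm z_\omega\mid\omega\text{ a leaf}\}$, and let $\|\cdot\|_Q$ be its gauge on $\operatorname{span}Q$. For this set, the right-hand side of (F4) is at most $C\gamma^{-\ell}\sqrt{\ell\ln q}$. Hence, if
$$n\ge C\eta^{-2}\gamma^{-2\ell}\ell\ln q,\tag{10}$$
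there is a linear map $A$ into $\mathbb R^n$ such that
$$\big|\|Au\|-\|u\|\big|\le\eta\|u\|_Q\qquad(u\in\operatorname{span}Q).\tag{11}$$
If $u=\sum_\omega\nu_\omega z_\omega$ with $\nu\ge0$, the root coordinate of $u$ is $\sum_\omega\nu_\omega$. Therefore
$$\|u\|_Q\le\sum_\omega\nu_\omega\le\|u\|,\qquad\|Au\|\ge(1-\eta)\|u\|.\tag{12}$$
Let $Y$ be the family of the nonzero vectors $Az_\omega$, indexed by the leaves.

**Step 2: marking.** Fix a unit vector $x\in\mathbb R^n$. By (11), $\langle x,Au\rangle\le\|u\|+\eta\|u\|_Q$ on $\operatorname{span}Q$. The sum rule for convex subdifferentials at $0$ gives a vector $x'$ with $\|x'\|\le1$ and
$$\langle x,Au\rangle\le\langle x',u\rangle+\eta\|u\|_Q\qquad(u\in\operatorname{span}Q).\tag{13}$$

Process the nodes from the leaves upward. Let $\Gamma(\alpha)$ consist of $\alpha$ and the elements of $\Gamma(\beta)$ for all unmarked children $\beta$ of $\alpha$. Mark $\alpha$ if
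$$\sum_{\beta\in\Gamma(\alpha)}(x'_\beta)^2\ge\eta^2.$$
The sets $\Gamma(\alpha)$ of marked nodes are disjoint, so at most $\eta^{-2}$ nodes are marked.

Assign each unmarked leaf to the highest node $\beta$ such that the whole path from $\beta$ to that leaf is unmarked. This node is the root or a child of a marked node. Thus there are at most $1+q\eta^{-2}\le p$ classes.

**Step 3: separation.** Let $u=\sum_\omega\nu_\omega z_\omega$, where $\nu\ge0$ is supported on the class of $\beta$. On the path from the root to $\beta$, the vector $u$ agrees with $(\sum_\omega\nu_\omega)z_\beta$. Its part on the strict ancestors of $\beta$ therefore has norm at most $\gamma\|u\|$. The remaining part is supported on $\Gamma(\beta)$, where $x'$ has norm less than $\eta$. Hence $\langle x',u\rangle\le(\gamma+\eta)\|u\|$.

By (12) and (13),
$$\langle x,Au\rangle\le\frac{\gamma+2\eta}{1-\eta}\|Au\|,\qquad\text{where}\quad\frac{\gamma+2\eta}{1-\eta}<\sqrt{1-\varepsilon^2}.$$
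Thus the cone generated by each class of $Y$ has distance greater than $\varepsilon$ from $x$. Let $A_x$ consist of the corresponding vectors given by (3), or put $A_x=\{x\}$ if all leaves are marked. Then $\min_{a\in A_x}\langle a,Az_\omega\rangle$ can be positive only at marked leaves. Lemma 2 gives
$$N_{\rm ver}(n,p,\varepsilon)\ge\eta^2q^\ell.$$

Taking the largest $\ell$ allowed by (10), we conclude that
$$\liminf_{n\to\infty}\frac{\ln N_{\rm ver}(n,p,\varepsilon)}{\ln n}\ge\frac{\ln q}{2\ln(1/\gamma)}\ge\frac{\ln p-2\ln\ln p-C}{\ln\frac1{1-\varepsilon^2}+C_\varepsilon/\ln p}.$$
After enlarging $C_\varepsilon$, this is the required estimate. ∎

Our last example compares the two types of objective function studied in [11].

**Example 3.** Let $S=\mathbb R^n$ and $\bar x=0$. Assume $(H_1)$ and $(H_3)$ with a fixed $\varepsilon\le\varepsilon_0$. For the objective
$$\max_{v\in V}\,\langle a_v,x\rangle-|\langle b,x\rangle|,$$
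the concave part does not depend on $v$. Both $b$ and $-b$ lie in the interior of $\operatorname{co}\{a_v\mid v\in V\}$. By Steinitz's theorem [15], each lies in the interior of the convex hull of at most $2n$ of the vectors $a_v$. Hence $4n$ scenarios form a certificate.

Now let the absolute value depend on the scenario:
$$\max_{v\in V}\big(\langle a_v,x\rangle-|\langle b_v,x\rangle|\big).$$
Every minimum of two linear functions has the form in parentheses, so this class contains our constructions for $r=1$. By Theorem 2, its worst-case certificate size is $n^{\Theta(1/\varepsilon^2)}$ for $n\ge\varepsilon^{-4}$. Thus, even with one absolute value per scenario, there is no bound of the form $f(\varepsilon)\,n^{C}$ with $C$ independent of $\varepsilon$.

## 6 Conclusion

Under $(H_1)$–$(H_3)$, an isolated minimizer of a robust DTC problem has a certificate of polynomial size when $\varepsilon$ and the dimension $r$ of $\partial_T^xh$ are fixed. For $r\ge1$ and small $\varepsilon$, the degree of this polynomial has order $r/\varepsilon^2$. Consequently, the conditions of [11] cannot be turned into a characterization of isolated minimizers that uses $O(n)$ scenarios, even for unconstrained piecewise linear data.

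We have counted only the scenarios of the objective. Theorem 2 determines the logarithm of their number up to constant factors. It does not give the exact degree for small $r$ or the exact power of $1/\varepsilon$ in a fixed dimension. Nor does it address the algorithmic cost of testing stationarity, for which see [9].
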